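# A Moment Inequality for Leave-One-Out Cross-Validation, with Applications to Nonlinear Density Estimators

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: Primary 62G07, 60E15; Secondary 62G20.

Key words and phrases: cross-validation, jackknife variance, Meyer inequality, smoothing parameter selection, stability.

## Summary

A moment inequality is proved for leave-one-out sums formed from arbitrary $L^p$ functions of independent observations, $p\ge2$. It involves only first differences and the Hilbert–Schmidt and operator norms of a matrix of second differences. Neither linearity nor uniform stability is assumed. One form has a constant that is free of the sample size and of the optimal order $p$.

For any density estimator that treats the observations symmetrically, this bounds the error of Kullback–Leibler and Least Squares cross-validation in terms of its risk, its bias and a moment of its pointwise jackknife standard deviation. Asymptotic optimality follows for polynomially many nonlinear estimators whose response to one observation is dominated by a delta sequence. This requires a bounded density, mild size conditions and a lower bound on the risks. The Kullback–Leibler case also requires the density and the estimates to be bounded above and away from zero.

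## 1. Introduction

Suppose that one of several estimators of a density $f$ is to be chosen on the basis of a sample $X_1,\dots,X_n$. Marron (1985) justified both Kullback–Leibler and Least Squares cross-validation for this purpose when every candidate is a delta sequence estimator, that is, an average of functions of single observations. He pointed out that one lemma contains the main difficulty for both methods. Its proof bounds all moments of a degenerate U-statistic, and it is available only because the estimator is linear. An estimator that uses a pilot estimate is already outside its scope.

Two theories have developed since. The first, which includes Stone (1984) and Lerasle, Magalhães and Reynaud-Bouret (2016), is accurate enough for smoothing parameter selection but is tied to linear estimators. The second treats general algorithms through their stability; see Feldman and Vondrák (2019), Bousquet, Klochkov and Zhivotovskiy (2020) and Lei (2025). Its tail bounds are governed by the size of a single observation's influence, and are too crude to recover Marron's result even for kernel estimators. The likelihood cross-validation results of van der Laan, Dudoit and Keles (2004) allow general estimators but exclude leave-one-out.

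The present paper gives an inequality with the accuracy of the first theory and the generality of the second. It shows that the leave-one-out error is governed, in every moment, by the root sum of squares of the influences.

Sections 2 and 3 describe the estimators and the selectors. Section 4 contains the results, and section 5 relates them to earlier work. Proofs occupy sections 6 and 7.

## 2. Estimators

Let $f$ be a density with respect to a $\sigma$-finite measure $dx$ on a measurable space. For each $\lambda$ in a finite set $\Lambda_n$, an *estimator* is a jointly measurable rule that assigns a function $\hat f_{\lambda,S}$ to each sample $S$, without regard to the order of $S$. Write $\hat f_\lambda$ when $S$ is the whole sample, and $\hat f_{\lambda,j-}$ when $X_j$ is omitted.

The following nonlinear example, a version of the estimator of Abramson (1982), will serve as an illustration.

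*Variable kernel estimators.* Let $K$ be a Lipschitz probability density supported in the unit ball of $\mathbb R^m$, and fix $0<c_1<c_2$. For $\lambda=(h,h_1)$, let $g_S$ be the ordinary kernel estimate with kernel $K$ and bandwidth $h_1$. Put

$$
a_y=\big(\operatorname{median}\{c_1,g_S(y),c_2\}\big)^{1/2},\qquad
\hat f_{\lambda,S}(x)=\frac1{\#S}\sum_{y\in S}\Big(\frac{a_y}{h}\Big)^mK\Big(\frac{a_y(x-y)}{h}\Big).
$$

The pilot $g_S$ is computed from the same sample as the final estimate.

## 3. Smoothing parameter selectors

The two selectors minimize

$$
LS(\lambda)=n^{-1}\sum_j\Big[\int\hat f_{\lambda,j-}^2-2\hat f_{\lambda,j-}(X_j)\Big],\qquad
KL(\lambda)=n^{-1}\sum_j\Big[\int\hat f_{\lambda,j-}-\log\hat f_{\lambda,j-}(X_j)\Big].
$$

The first is the criterion of Rudemo (1982) and Bowman (1984), in Bowman's form. For positive delta sequence estimators, the second is $-n^{-1}$ times the logarithm of Marron's product with weight one.

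The symbol $CV$ stands for either criterion. The associated loss $d$, error function $e$ and term $T$ are as follows.

| | Least Squares | Kullback–Leibler |
|---|---|---|
| $d(g)$ | $\int(g-f)^2$ | $\int[f\log(f/g)-f+g]$ |
| $e_{\lambda,S}$ | $2(\hat f_{\lambda,S}-f)$ | $\log(\hat f_{\lambda,S}/f)$ |
| $T$ | $\int f^2-2n^{-1}\sum_jf(X_j)$ | $1-n^{-1}\sum_j\log f(X_j)$ |

Observe that $T$ does not involve $\lambda$. Define

$$
\bar d(\lambda)=n^{-1}\sum_j d(\hat f_{\lambda,j-}),\qquad r(\lambda)=E\,\bar d(\lambda).
$$

Thus $r$ is the risk at sample size $n-1$.

## 4. Theorems

Throughout, $n\ge2$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The Hilbert–Schmidt and operator norms of a matrix are written $|\cdot|_{HS}$ and $|\cdot|_{op}$.

The first theorem is not specific to density estimation. Let $X=(X_1,\dots,X_n)$ have independent components, and let $X'$ be an independent copy. For a function $\xi$ of $X$, let $\Delta_i\xi$ be $\xi$ minus its value when $X_i$ is replaced by $X_i'$. Let $E_j$ denote integration over $X_j$ alone. Given functions $\ell_1,\dots,\ell_n$ of $X$, put

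$$
Z=\sum_j(\ell_j-E_j\ell_j),\qquad G^2=\sum_j(\Delta_j\ell_j)^2,
$$

$$
D_{ij}=\Delta_i\Delta_j\ell_j\quad(i\ne j),\qquad D_{jj}=0,\qquad \rho_j^2=\sum_iD_{ij}^2 .
$$

If $\ell_j$ is the loss at $X_j$ of a rule trained without $X_j$, then $Z/n$ is the error of leave-one-out cross-validation.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $p\ge2$ and all $\ell_1,\dots,\ell_n\in L^p$,*

$$
\|Z\|_p\le C\Big\{\sqrt p\,\|G\|_p+\sqrt{p\min(p,\log n)}\;\big\||D|_{HS}\big\|_p+p\,\big\||D|_{op}\big\|_p\Big\},\tag{4.1}
$$

*and*

$$
\Big\|Z-\sum_j\big(E[\ell_j\mid X_j]-E\ell_j\big)\Big\|_p\le Cp\Big(\sum_j\|\rho_j\|_p^2\Big)^{1/2}.\tag{4.2}
$$

Now return to density estimation. Let $S=(X_1,\dots,X_{n-1})$, and let $S^{(i)}$ be $S$ with $X_i$ replaced by $X_i'$. Define

$$
\sigma_p(\lambda)=\Big\|\Big(\sum_{i<n}\big[e_{\lambda,S}(X_n)-e_{\lambda,S^{(i)}}(X_n)\big]^2\Big)^{1/2}\Big\|_p .
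$$

This is the $L^p$ norm of the jackknife (Efron–Stein) standard deviation at an independent test point. It refers to $2\hat f$ for $LS$ and to $\log\hat f$ for $KL$.

Let $b_\lambda(x)=Ee_{\lambda,S}(x)$. Put $\beta(\lambda)=1+\sup_{f>0}|b_\lambda|$ for $KL$, and add $\sup f$ to this for $LS$.

**Theorem 2.** *For either criterion, any $p\ge2$, and any estimator with $r(\lambda)<\infty$ and $e_{\lambda,S}(X_n)\in L^p$,*

$$
\|CV(\lambda)-\bar d(\lambda)-T\|_p\le C\Big\{\sqrt{\frac{p\,\beta(\lambda)r(\lambda)}n}+\frac{p\,\beta(\lambda)}n+\frac{p\,\sigma_p(\lambda)}{\sqrt n}\Big\},\tag{4.3}
$$

*where $C$ is an absolute constant.*

The asymptotic results assume that, for some constant $A$,

$$
\#(\Lambda_n)\le n^A.\tag{4.4}
$$

**Corollary 1.** *Assume (4.4) and that the risks are finite. Suppose there are $\gamma>0$ and constants $C_p$ such that, for all $p\ge2$ and $\lambda\in\Lambda_n$,*

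$$
\beta(\lambda)\le C_2\,n^{1-\gamma}r(\lambda),\qquad \sigma_p(\lambda)\le C_p\,n^{1/2-\gamma}r(\lambda).\tag{4.5}
$$

*Then*

$$
\lim_{n\to\infty}\max_{\lambda\in\Lambda_n}\frac{|CV(\lambda)-\bar d(\lambda)-T|}{r(\lambda)}=0\quad a.s.
$$

Condition (4.5) leaves much room. For ordinary smoothers $\sigma_p^2$ is of order at most $r$, whereas (4.5) allows it to be almost $nr$ times larger.

Here is a class for which (4.5) holds and the loss of the full-sample estimator can also be controlled. Write $\xi\prec a$ if $\max_\lambda\|\xi/a\|_p=O(n^\varepsilon)$ for every $p\ge 2$ and $\varepsilon>0$. Suppose that each $\lambda$ has a number $\kappa=\kappa(\lambda)\in[1,n]$ and a function $\delta_\lambda(x,y)$ with

$$
0\le\delta_\lambda\le\kappa,\qquad \int\delta_\lambda(x,y)\,dx\le1,\qquad\int\delta_\lambda(x,y)\,dy\le1 .
$$

Put $\delta_i(x)=\delta_\lambda(x,X_i)+\delta_\lambda(x,X_i')$. The assumptions are that, for a random variable $B\prec1$, a constant $\gamma>0$ and all large $n$,

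$$
|\hat f_{\lambda,S}(x)-\hat f_{\lambda,S^{(i)}}(x)|\le \frac Bn\,\delta_i(x),\qquad \frac1n\sum_{k<n}\delta_k(x)\le B\qquad\text{for all }x\text{ and }i<n,\tag{4.6}
$$

$$
\Big(\int(\hat f_\lambda-\hat f_{\lambda,S})^2\Big)^{1/2}\prec\frac{\sqrt\kappa}n,\qquad \sup_xE|\hat f_{\lambda,S}(x)|\prec1,\qquad \int\hat f_{\lambda,S}^2\in\bigcap_pL^p,\tag{4.7}
$$

$$
r(\lambda)\ge n^{\gamma-1}\sqrt{\kappa(\lambda)} .\tag{4.8}
$$

For a kernel estimator on $\mathbb R^m$, $\kappa$ is $h^{-m}$ and the variance is of order $\kappa/n$. So (4.8) is weaker than the usual lower bound on the variance once $\kappa$ is a power of $n$.

**Corollary 2.** *Let $f$ be bounded, and assume (4.4) and (4.6)–(4.8). For $KL$, assume also that $f$ and all the estimates take values in a fixed compact subset of $(0,\infty)$. If $\hat\lambda$ minimizes $CV$ over $\Lambda_n$, then*

$$
\lim_{n\to\infty}\frac{d(\hat f_{\hat\lambda})}{\min_{\lambda\in\Lambda_n}d(\hat f_\lambda)}=1\quad a.s.
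$$

*The same holds with the function $\lambda\mapsto Ed(\hat f_\lambda)$ in place of $\lambda\mapsto d(\hat f_\lambda)$.*

**Corollary 3.** *Let $f$ be any bounded density on $\mathbb R^m$, and let $\gamma>0$. Let $\Lambda_n$ satisfy (4.4) and consist of pairs with $n^{-1/m}\le h\le n^{-\gamma}h_1$ and $h_1\le1$. Then the conclusion of Corollary 2 holds for $LS$ applied to the variable kernel estimators.*

## 5. Remarks

**5.1** Marron's bound for a U-statistic is replaced here by Theorem 1, which again serves both criteria. In (4.3) the two methods differ mainly in the scale, $\hat f$ or $\log\hat f$, on which bias and influence are measured. No uniform consistency assumption is needed for $KL$, because it is compared with Kullback–Leibler loss, as in Hall (1987), and not with a quadratic approximation. The candidates need have nothing in common, so Rudemo's proposal to compare different kinds of estimators is justified for nonlinear ones that meet the conditions of Corollary 2.

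**5.2** Let $\eta_p=\max_{i\ne j}\|\Delta_i\ell_j\|_p$. The right side of (4.2) is at most $2Cpn\eta_p$. Bounds of order $pn\eta_p\log n$ are due to Bousquet, Klochkov and Zhivotovskiy (2020), with $\eta_\infty$ in place of $\eta_p$, and to Yuan and Li (2023). I recall a 2026 preprint, which I have not been able to consult, that removes the logarithm under uniform stability, also by a reduction to the discrete cube. I claim neither that special case nor the reduction.

The main gain in (4.2) is that squared influences are summed *before* the moment is taken. For a kernel estimator, $\eta_p$ is of order $\kappa^{1-1/p}/n$, and the variance is of order $\kappa/n$. Markov's inequality with $\eta_p$ therefore gives a failure probability no better than order $1/\kappa$, whatever $p$ is. This does not suffice for (4.4). By contrast, $\sigma_p/\sqrt n$ is of order $\sqrt\kappa/n$ for each fixed $p$, which gives $\kappa^{-p/2}$.

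The case $p=2$ of (4.2) is essentially known; see Bayle, Bayle, Janson and Mackey (2020). Avelin and Viitasaari (2022) obtain concentration under a logarithmic Sobolev inequality for the data. Theorem 1 assumes only independence.

**5.3** The factor $p$ in (4.2) is of the right order. Take independent random signs and $\ell_j=X_j\sum_{i\ne j}X_i$. Then $Z=(\sum X_i)^2-n$, the subtracted sum vanishes, and $\rho_j\le4\sqrt n$. On the other hand, $\|Z\|_p$ is of order $pn$ for $2\le p\le n$.

Inequality (4.1) has the form of the Hanson–Wright inequality, and is a nonlinear counterpart of the U-statistic inequality of Giné, Latała and Zinn (2000). I do not know whether its factor $\min(p,\log n)$ can be removed.

**5.4** The case $p=2$ of (4.5) is not enough for Corollary 1. Let $f$ be uniform on $[0,1)$, let $g\ne f$ be a fixed bounded density, and put $M=n^3$. For $\lambda=1,\dots,M$ define

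$$
\hat f_{\lambda,S}(x)=g(x)+1\Big\{x+\sum_{y\in S}y\ (\mathrm{mod}\ 1)\in\Big[\frac{\lambda-1}M,\frac\lambda M\Big)\Big\}.
$$

Here $\beta$ is bounded, $r$ tends to a positive limit, and $\sigma_2^2\le8n^{-2}$. But for exactly one $\lambda$, the indicator equals one at every omitted observation. For that $\lambda$, $LS-\bar d-T\to-2$ a.s.

**5.5** Lemma 1 below is a discrete relative of Meyer's (1984) inequality for the Gaussian divergence. The closest results on the cube are the Riesz transform estimates of Lust-Piquard (1998) and Ben Efraim and Lust-Piquard (2008). Composing two such estimates suggests a dimension-free bound with a higher power of $p$ and no operator norm term. The proof given here does not use them. It combines a second-order entropy computation in the manner of Bakry and Émery (1985) with martingale arguments of the kind found in Garsia (1973).

## 6. Proof of Theorems 1 and 2 and the corollaries

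Three standard moment inequalities are used, each for $p\ge2$.

- Khintchine's inequality: $\|\sum a_jx_j\|_p\le\sqrt p\,(\sum a_j^2)^{1/2}$ for independent random signs $x_j$.
- Bernstein's inequality: $\|\sum\xi_j\|_p\le C\{(p\sum E\xi_j^2)^{1/2}+p\max_j\|\xi_j\|_\infty\}$ for independent centered $\xi_j$.
- For a function $\xi$ of independent variables, as a consequence of Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) and Jensen's inequality,

$$
\|\xi-E\xi\|_p\le C\sqrt p\,\Big\|\Big(\sum_i(\Delta_i\xi)^2\Big)^{1/2}\Big\|_p.\tag{6.1}
$$

Give the cube $\{-1,1\}^n$ the uniform distribution. Let $x^i$ be $x$ with its $i$th sign reversed, and put $\partial_ig(x)=x_i[g(x)-g(x^i)]/2$. This function does not depend on $x_i$. Theorem 1 rests on the following lemma, which is proved in section 7.

**Lemma 1.** *Let $g_1,\dots,g_n$ be functions on the cube such that $g_j$ does not depend on $x_j$. Put $J_{ij}=\partial_ig_j$, $w=|J|_{HS}$, $v=|J|_{op}$ and $Z_0=\sum_jx_j(g_j-Eg_j)$. Then for $p\ge2$,*

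$$
\|Z_0\|_p\le C\big\{\sqrt{p\min(p,\log n)}\,\|w\|_p+p\,\|v\|_p\big\}.
$$

**Proof of Theorem 1.** Put $\tilde Z=\sum_j\Delta_j\ell_j$. Since $Z=E[\tilde Z\mid X]$, it is enough for (4.1) to bound $\|\tilde Z\|_p$.

For $x$ in the cube, interchange $X_k$ and $X_k'$ whenever $x_k=-1$. This preserves the law of $(X,X')$. Hold $(X,X')$ fixed, let $H_j(x)$ be the value of $\ell_j$ after the interchange, and put $g_j=2\partial_jH_j$. After the interchange,

$$
\tilde Z=\sum_jx_jg_j,\qquad G^2=\sum_jg_j^2,\qquad D_{ij}=2x_ix_jJ_{ij}.
$$

Hence $|D|_{HS}=2w$ and $|D|_{op}=2v$.

By Khintchine's and Jensen's inequalities, the $L^p$ norm on the cube of $\sum_jx_jEg_j$ is at most $\sqrt p$ times that of $G$. Lemma 1 bounds the rest of $\tilde Z$. Taking $p$th powers and integrating over $(X,X')$ gives (4.1).

For (4.2), apply (4.1) to $\ell_j^\circ=\ell_j-E[\ell_j\mid X_j]$. The matrix $D$ is unchanged, and $Z$ becomes the variable on the left of (4.2). Given $(X_j,X_j')$, the variable $\Delta_j\ell_j^\circ$ is a centered function of the other observations, and its differences are the $D_{ij}$. So (6.1) gives $\|\Delta_j\ell_j^\circ\|_p\le C\sqrt p\,\|\rho_j\|_p$. The triangle inequality in $L^{p/2}$ now yields

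$$
\|G\|_p^2\le Cp\sum_j\|\rho_j\|_p^2,\qquad
\big\||D|_{op}\big\|_p^2\le\big\||D|_{HS}\big\|_p^2\le\sum_j\|\rho_j\|_p^2 .
$$

Substitution in (4.1) proves (4.2). ∎

**Proof of Theorem 2.** Let $\ell_j$ be the error function of $\hat f_{\lambda,j-}$ evaluated at $X_j$. For both criteria, the definitions give

$$
CV(\lambda)-\bar d(\lambda)-T=-Z/n .
$$

Here $E[\ell_j\mid X_j]=b_\lambda(X_j)$. Also $\|\rho_j\|_p\le2\sigma_p$, since $D_{ij}$ is the difference of two influences, evaluated at the test points $X_j$ and $X_j'$. By (4.2) and Bernstein's inequality,

$$
\|Z\|_p\le C\Big\{\Big(pn\int b_\lambda^2f\Big)^{1/2}+p\beta+p\sqrt n\,\sigma_p\Big\}.
$$

It remains to check that $\int b_\lambda^2f\le4\beta r$. For $LS$ this follows from Jensen's inequality. For $KL$, Jensen's inequality gives $r\ge\int f\,(e^{b_\lambda}-1-b_\lambda)$, and $y^2\le(2+|y|)(e^y-1-y)$ for all real $y$. ∎

**Proof of Corollary 1.** By (6.1) and (4.5), $e_{\lambda,S}(X_n)$ has all moments. By (4.3) and (4.5), the ratio for each $\lambda$ has $L^p$ norm $O(n^{-\gamma/2})$, uniformly in $\lambda$, for every $p$. Take $p$ large, and apply Markov's inequality, (4.4) and the Borel–Cantelli lemma. ∎

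**Proof of Corollary 2.** Constants may now depend on the bounds in the assumptions. Put $\omega_i=B\delta_i/n$. By (4.6),

$$
\omega_i\le\frac{2B\kappa}n,\qquad\int\omega_i\le\frac{2B}n,\qquad\sum_i\omega_i\le B^2 .
$$

Thus $\sum_i\omega_i^2\le2B^3\kappa/n$. In the $KL$ case the logarithm is Lipschitz on the range of the estimates. So in both cases $\sigma_p\prec\sqrt{\kappa/n}$ and $\beta\prec1$. By (4.8), condition (4.5) holds with $\gamma/2$ in place of $\gamma$.

For both losses, and any two of the estimates $g$ and $g'$,

$$
\int(g-f)^2\le Cd(g),\qquad |d(g)-d(g')|\le C\int|g-g'|\,\big(|g-f|+|g-g'|\big).\tag{6.2}
$$

Write $d_S=d(\hat f_{\lambda,S})$. By the Cauchy–Schwarz inequality,

$$
\sum_i\Big(\int\omega_i|\hat f_{\lambda,S}-f|\Big)^2\le\frac{2B}n\int\sum_i\omega_i\,(\hat f_{\lambda,S}-f)^2\le\frac{CB^3d_S}n .
$$

Also $\sum_i(\int\omega_i^2)^2\le16B^4\kappa^2/n^3\le16B^4\kappa/n^2$. Therefore (6.1), (6.2) and Hölder's inequality give, for every $\varepsilon>0$,

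$$
\|d_S-r\|_p\le C_{p,\varepsilon}\,n^\varepsilon\big\{n^{-1/2}\|d_S\|_p^{1/2}+\sqrt\kappa/n\big\}.
$$

Since $\|d_S\|_p\le r+\|d_S-r\|_p<\infty$, this and (4.8) imply

$$
d_S-r\prec\sqrt{r/n}+\sqrt\kappa/n\le2n^{-\gamma/2}r .
$$

The same bound holds for $\bar d-r$, by the triangle inequality. By (4.7) and (6.2),

$$
d(\hat f_\lambda)-d_S\prec\frac{\sqrt{r\kappa}}n+\frac\kappa{n^2}\le\sqrt{r/n}+\frac{\sqrt\kappa}n .
$$

As in the preceding proof, $\bar d/r$, $d(\hat f_\lambda)/r$ and $Ed(\hat f_\lambda)/r$ all tend to one uniformly over $\Lambda_n$, almost surely. Corollary 1 then gives $(CV-T)/r\to1$ uniformly, and both conclusions follow. ∎

**Proof of Corollary 3.** Let $R=c_1^{-1/2}$, and let $\delta^{(t)}(\cdot,y)$ be the uniform density on the cube with center $y$ and half-side $(R+1)t$. Take $\kappa=h^{-m}$ and $\delta_\lambda=(\delta^{(h)}+\delta^{(h_1)})/2$.

For $t=h$ or $h_1$, the largest number of the points $X_i,X_i'$ in such a cube is $\prec nt^m$. Indeed, a nonempty cube lies in one of twice the size centered at one of these $2n$ points. The number of other points in the larger cube is binomial with mean $O(nt^m)$, and $nt^m\ge1$. This gives the second part of (4.6).

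Replacing $X_i$ by $X_i'$ has two effects.

- The *direct* effect, on the $i$th summand, is at most $Cn^{-1}[\delta^{(h)}(x,X_i)+\delta^{(h)}(x,X_i')]$.
- The *indirect* effect comes from the other factors $a_y$. These change by at most $C/(nh_1^m)$, and only when $y$ is within $h_1$ of $X_i$ or $X_i'$. The function $(a/h)^mK(a(x-y)/h)$ is $Ch^{-m}$-Lipschitz in $a$ and vanishes unless $|x-y|\le Rh$. So the indirect effect is at most $Bn^{-1}[\delta^{(h_1)}(x,X_i)+\delta^{(h_1)}(x,X_i')]$, with $B\prec1$.

This proves (4.6).

Deleting a point has effects of the same two kinds, together with a change of normalization in the pilot and in the final average. The latter changes the estimate by at most $Bn^{-2}\sum_j\delta^{(h)}(x,X_j)$ with $B\prec1$, and this function has $L^2(dx)$ norm $\prec1/n$. Together with $0\le\hat f_{\lambda,S}\le Cn^{-1}\sum_j\delta^{(h)}(\cdot,X_j)$, this gives (4.7).

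Finally, a variance is at least the variance of the Hájek projection, so

$$
r\ge\frac{n-1}2\,E\int\Big(E\big[\hat f_{\lambda,S}-\hat f_{\lambda,S^{(1)}}\mid X_1,X_1'\big]\Big)^2 .
$$

The direct part of the conditional expectation is a difference of two nonnegative functions. Each has integral $1/(n-1)$, and they are supported in cubes of side $O(h)$ about $X_1$ and $X_1'$. These cubes are disjoint with probability tending to one, so the direct part has mean squared $L^2(dx)$ norm at least $c\kappa/n^2$, with $c>0$. The indirect part has norm $\prec h_1^{-m/2}/n\le n^{-\gamma m/2}\sqrt\kappa/n$, which is negligible in comparison. Hence $r\ge c'\kappa/n$ for some $c'>0$. Since $\kappa\ge n^{\gamma m}$, (4.8) holds with a suitable exponent. ∎

## 7. Proof of Lemma 1

Assume that $J$ is not identically zero, since otherwise $Z_0=0$. Put $q=p/(p-1)$. By duality, splitting into positive and negative parts, and continuity, it is enough to bound $|E\,FZ_0|$ for strictly positive $F$ with $\|F\|_q\le1$.

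**Notation.** Let $Lg(x)=\frac12\sum_i[g(x^i)-g(x)]$ and $P_t=e^{tL}$. Then $P_t$ multiplies a Walsh function of degree $k$ by $e^{-kt}$, and $\partial_iP_t=e^{-t}P_t\partial_i$.

Let $(Y_t)_{t\ge0}$ be the stationary Markov chain with generator $L$. It is reversible, and its coordinates are independent processes. Time will run downwards. With $\mathcal G_t=\sigma(Y_\tau:\tau\ge t)$,

$$
P_tg(Y_t)=E[g(Y_0)\mid\mathcal G_t].
$$

For a function $\zeta\ge0$ on the cube, put $\zeta_t^*=\sup_{\tau\ge t}P_\tau\zeta(Y_\tau)$. Doob's inequality gives $\|\zeta_0^*\|_p\le2\|\zeta\|_p$. It is convenient to use the variables

$$
s=1-e^{-2t},\qquad\varphi=e^{2t}-1,\qquad\text{for which}\quad ds=2e^{-2t}dt,\quad\frac{dt}\varphi=\frac{ds}{2s}.
$$

Put $F_t=P_tF$, $u=\sqrt{F_t}$ and $I_t=\sum_j(\partial_ju)^2$. For $i\ne j$, write

$$
u=\alpha_0+\alpha_1x_i+\alpha_2x_j+\alpha_3x_ix_j,
$$

where the coefficients depend on the other coordinates. Define

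$$
\theta_{ij}=\frac{\alpha_0\alpha_3-\alpha_1\alpha_2}{\alpha_0},\qquad\theta_{jj}=0,\qquad\Theta_t=|\theta|_{HS}.
$$

Squaring $u$ shows that $\partial_i\partial_jF_t=2\alpha_0\alpha_3+2\alpha_1\alpha_2=2\alpha_0\theta_{ij}+4\alpha_1\alpha_2$. Hence, with $E_{ij}$ denoting the average over $x_i$ and $x_j$,

$$
\partial_i\partial_jF_t=E_{ij}\big[\,2u\,\theta_{ij}+4\,\partial_iu\,\partial_ju\,\big].\tag{7.1}
$$

The first term will be paired with the Hilbert–Schmidt norm. The second has rank one and will be paired with the operator norm. Two lemmas are needed.

**Lemma 2.** *For every $\zeta\ge0$,*

$$
E\int_0^\infty\big(I_t+\tfrac14\varphi\,\Theta_t^2\big)(Y_t)\;\zeta_t^*\,dt\le4p\,\|\zeta\|_p .
$$

**Lemma 3.** *Let $(m_k)_{k\ge0}$ be a martingale in a Euclidean space, and put $m_{-1}=0$. Let $(M_k)$ be positive, bounded, adapted and nondecreasing, with $|m_k|\le M_k$. Then*

$$
\Big\|\sum_{k\ge0}\frac{|m_k-m_{k-1}|^2}{M_k}\Big\|_p\le10p\,\big\|\sup_kM_k\big\|_p .
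$$

**Deduction of Lemma 1.** Since $g_j$ does not depend on $x_j$,

$$
E\,FZ_0=\sum_j\operatorname{cov}(\partial_jF,g_j).
$$

Expansion in Walsh functions shows that $\operatorname{cov}(g,g')=\int_0^1\sum_iE[P_t\partial_ig\cdot P_t\partial_ig']\,ds$. Therefore

$$
E\,FZ_0=\int_0^1a(t)\,ds,\qquad a(t)=E\langle P_t\nabla^2F,P_tJ\rangle ,
$$

where $\nabla^2F=(\partial_i\partial_jF)$ and the bracket is the Hilbert–Schmidt inner product.

The matrix $J$ has zero diagonal, and $J_{ij}$ depends on neither $x_i$ nor $x_j$. So $a(t)=E[F\cdot x^{\top}(P_{2t}J)x]$, and

$$
|a(t)|\le n\|v\|_p.\tag{7.2}
$$

Next, $J$ is replaced by martingale increments. Put $\mathbf J_t=P_tJ(Y_t)$. If $s(t)<1/2$, define $t'>t$ by $s(t')=2s(t)$ and put $R_t=\mathbf J_t-\mathbf J_{t'}$. If $s(t)\ge1/2$, put $R_t=\mathbf J_t$. Conditioning on $\mathcal G_{t'}$ gives

$$
\tilde a(t):=E\langle P_t\nabla^2F(Y_t),R_t\rangle=a(t)-a(t')\,1\{s<1/2\}.
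$$

The second term integrates over $s$ to half the integral of the first. Consequently

$$
E\,FZ_0=2\int_0^1\tilde a(t)\,ds=4\int_0^\infty E\langle\nabla^2F_t(Y_t),R_t\rangle\,dt.\tag{7.3}
$$

The $(i,j)$ entry of $R_t$ is a function of the coordinate processes other than the $i$th and $j$th. The $i$th and $j$th coordinates of $Y_t$ are uniform and independent of those processes. So when (7.1) is inserted in (7.3), the average $E_{ij}$ may be dropped. This gives

$$
\big|E\langle\nabla^2F_t(Y_t),R_t\rangle\big|\le2E\big[(u\Theta_t)(Y_t)\,|R_t|_{HS}\big]+4E\big[I_t(Y_t)\,|R_t|_{op}\big].\tag{7.4}
$$

Note also that $|R_t|_{op}\le2v_t^*$ and $|R_t|_{HS}\le2w_t^*$, and that $w_t^*>0$.

Define $t_0$ by $s(t_0)=1/n$. Use (7.2) for $t\le t_0$ and (7.4) for $t>t_0$, to obtain

$$
|E\,FZ_0|\le4\|v\|_p+32\,E\int_0^\infty I_t(Y_t)\,v_t^*\,dt+8\,E\int_{t_0}^\infty(u\Theta_t)(Y_t)\,|R_t|_{HS}\,dt.\tag{7.5}
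$$

By Lemma 2, the middle term is at most $128p\|v\|_p$. By the Cauchy–Schwarz inequality, the last expectation is at most

$$
\Big(E\int_0^\infty\varphi\,\Theta_t^2(Y_t)\,w_t^*\,dt\Big)^{1/2}\Big(E\int_{t_0}^\infty F_t(Y_t)\frac{|R_t|_{HS}^2}{w_t^*}\,\frac{dt}\varphi\Big)^{1/2}.
$$

By Lemma 2, the first factor is at most $(16p\|w\|_p)^{1/2}$. Since $R_t$ and $w_t^*$ are $\mathcal G_t$-measurable, the square of the second factor equals

$$
E[F(Y_0)\,Q]\le\|Q\|_p,\qquad\text{where}\quad Q=\int_{1/n}^1\frac{|R_t|_{HS}^2}{w_t^*}\,\frac{ds}{2s}.
$$

There are two bounds for $Q$. The first is $Q\le2w_0^*\log n$, which is immediate.

For the second, fix $z\in[1/2,1)$. Let $m_k$ and $M_k$ be the values of $\mathbf J_t$ and $w_t^*$ at $s=z2^{-k}$. They satisfy the assumptions of Lemma 3, and $R_t=m_k-m_{k-1}$ at that value of $s$. If $Q_z$ is the sum in Lemma 3, then

$$
Q\le\frac12\int_{1/2}^1Q_z\,\frac{dz}z,\qquad\text{so that}\quad\|Q\|_p\le4p\|w_0^*\|_p .
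$$

The two bounds give $\|Q\|_p\le8\min(p,\log n)\|w\|_p$. Substitution in (7.5) proves Lemma 1. ∎

**Proof of Lemma 2.** For $c>0$, put $\Psi_c(z)=z\log(z/c)-z+c\ge0$. If $\Phi$ is smooth and the vector-valued function $U$ satisfies $\partial_tU=LU$, then

$$
(L-\partial_t)\Phi(U)=\frac12\sum_i\Big[\Phi(U(x^i))-\Phi(U(x))-\nabla\Phi(U(x))\cdot\big(U(x^i)-U(x)\big)\Big].\tag{7.6}
$$

First take $\Phi=\Psi_c$ and $U=F_t$. Since $b\log(b/a)-b+a\ge(\sqrt b-\sqrt a)^2$,

$$
(L-\partial_t)\Psi_c(F_t)\ge2I_t.\tag{7.7}
$$

Next take $\Phi(a,b)=(\sqrt a-\sqrt b)^2$ and $U(x)=(F_t(x),F_t(x^j))$, so that $\Phi(U)=4(\partial_ju)^2$. For a move from $(a,b)$ to $(a',b')$, the bracket in (7.6) equals $(\sqrt{a'b}-\sqrt{ab'})^2/\sqrt{ab}$. Summing over $j$, with $x^{ij}=(x^i)^j$, gives

$$
(L-\partial_t)I_t=\frac18\sum_{i,j}\frac{\big[u(x^i)u(x^j)-u(x)u(x^{ij})\big]^2}{u(x)u(x^j)}.
$$

For $i=j$, the summand is at least $4[u(x^j)-u(x)]^2=16(\partial_ju)^2$.

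For $i\ne j$, the numerator is $16(\alpha_0\alpha_3-\alpha_1\alpha_2)^2$. The denominator is at most $4\alpha_0^2$, because the four positive values of $u$ on the square add up to $4\alpha_0$. So the summand is at least $4\theta_{ij}^2$. Hence

$$
(L-\partial_t)I_t\ge2I_t+\tfrac12\Theta_t^2.\tag{7.8}
$$

Put $N_t=\Psi_c(F_t)+\frac12\varphi I_t$ and $H_t=I_t+\frac14\varphi\Theta_t^2$. Since $\varphi'=2\varphi+2$, (7.7) and (7.8) give $(L-\partial_t)N_t\ge H_t$. Moreover $N_t\ge0$ and $N_0=\Psi_c(F)$. For $t_1<t_2$, Dynkin's formula yields

$$
E\Big[\int_{t_1}^{t_2}H_t(Y_t)\,dt\;\Big|\;\mathcal G_{t_2}\Big]\le E\big[N_{t_1}(Y_{t_1})-N_{t_2}(Y_{t_2})\mid\mathcal G_{t_2}\big].
$$

Fix $y>0$. Multiply this inequality by the indicator of $\{\zeta_{t_2}^*>y\}$, take expectations, and sum over consecutive intervals of a grid starting at zero. The indicators increase as $t$ decreases, and $N_t\ge0$. So summation by parts bounds the right side by $E[N_0(Y_0)\,1\{\zeta_0^*>y\}]$. Let the mesh tend to zero and the grid exhaust $[0,\infty)$. Since $\zeta_t^*$ is monotone in $t$, Fatou's lemma gives

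$$
E\int_0^\infty H_t(Y_t)\,1\{\zeta_t^*>y\}\,dt\le E\big[\Psi_c(F(Y_0))\,1\{\zeta_0^*>y\}\big].\tag{7.9}
$$

The left side does not involve $c$, so $c$ may be chosen separately for each $y$. Take $c=y^{p-1}$. Write $W=\zeta_0^*$, and rescale $\zeta$ so that $\|W\|_p=1$; the case $\zeta=0$ is trivial. With $F=F(Y_0)$,

$$
\int_0^W\Psi_{y^{p-1}}(F)\,dy=FW\log\frac F{W^{p-1}}+(p-2)FW+\frac{W^p}p .
$$

The logarithm equals $(p-1)\log(F^{q-1}/W)$, which is at most $(p-1)F^{q-1}/W$. Integrating (7.9) over $y$ and using Hölder's inequality therefore gives

$$
E\int_0^\infty H_t(Y_t)\,\zeta_t^*\,dt\le(p-1)+(p-2)+\frac1p\le2p\,\|W\|_p .
$$

Doob's inequality completes the proof. ∎

**Proof of Lemma 3.** Put $\nu_k=m_k/M_k$, so that $|\nu_k|\le1$. For $k\ge1$,

$$
m_k-m_{k-1}=M_k(\nu_k-\nu_{k-1})+(M_k-M_{k-1})\nu_{k-1},
$$

and hence

$$
\frac{|m_k-m_{k-1}|^2}{M_k}\le2M_k|\nu_k-\nu_{k-1}|^2+2(M_k-M_{k-1}).
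$$

Furthermore,

$$
M_k|\nu_k-\nu_{k-1}|^2=M_k|\nu_k|^2-M_{k-1}|\nu_{k-1}|^2-2\langle m_k-m_{k-1},\nu_{k-1}\rangle+(M_k-M_{k-1})|\nu_{k-1}|^2 .
$$

The inner product has conditional mean zero.

Let $A_k$ denote the partial sums in the lemma, with $A_{-1}=0$, and let $(\mathcal F_k)$ be the filtration. Fix $l\le k$. By the last two displays, the terms with indices $l+1,\dots,k$ have total conditional mean at most $6E[M_k\mid\mathcal F_l]$. The term with index $l$ is at most $4M_l$. Thus

$$
E[A_k-A_{l-1}\mid\mathcal F_l]\le10\,E[M_k\mid\mathcal F_l].
$$

Now

$$
A_k^p=p(p-1)\int_0^{A_k}(A_k-y)\,y^{p-2}\,dy\le p\sum_{l=0}^k(A_k-A_{l-1})\big(A_l^{p-1}-A_{l-1}^{p-1}\big).
$$

Conditioning the $l$th term on $\mathcal F_l$ gives $EA_k^p\le10p\,E[M_kA_k^{p-1}]$. By Hölder's inequality, $\|A_k\|_p\le10p\|M_k\|_p$. Letting $k\to\infty$ proves the lemma. ∎

## 8. References

ABRAMSON, I.S. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* **10**, 1217–1223.

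AVELIN, B. and VIITASAARI, L. (2022). Concentration inequalities for leave-one-out cross validation. arXiv:2211.02478.

BAKRY, D. and ÉMERY, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 177–206.

BAYLE, P., BAYLE, A., JANSON, L. and MACKEY, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* **33**.

BEN EFRAIM, L. and LUST-PIQUARD, F. (2008). Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probab. Theory Related Fields* **141**, 569–602.

BOUCHERON, S., BOUSQUET, O., LUGOSI, G. and MASSART, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33**, 514–560.

BOUSQUET, O., KLOCHKOV, Y. and ZHIVOTOVSKIY, N. (2020). Sharper bounds for uniformly stable algorithms. *Proc. Conference on Learning Theory*.

BOWMAN, A.W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71**, 353–360.

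FELDMAN, V. and VONDRÁK, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *Proc. Conference on Learning Theory*.

GARSIA, A.M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*, 13–38.

HALL, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* **15**, 1491–1519.

LEI, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. *High Dimensional Probability VII*; arXiv:1511.02112.

LUST-PIQUARD, F. (1998). Riesz transforms associated with the number operator on the Walsh system and the fermions. *J. Funct. Anal.* **155**, 263–285.

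MARRON, J.S. (1985). A comparison of cross-validation techniques in density estimation. N.C. Inst. of Statist. Mimeo Series #1568. Published in *Ann. Statist.* **15** (1987), 152–162.

MEYER, P.A. (1984). Transformations de Riesz pour les lois gaussiennes. *Séminaire de Probabilités XVIII*, 179–193.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65–78.

STONE, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285–1297.

VAN DER LAAN, M.J., DUDOIT, S. and KELES, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.* **3**.

YUAN, X.-T. and LI, P. (2023). Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *Proc. International Conference on Learning Representations*.
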